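# Amortized Langevin Dynamics on All Layers of a Deep Encoder Samples the Exact Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Langevin dynamics (ALD) produces latent samples by running a Langevin diffusion on the parameters of an encoder. Taniguchi et al. (2022) proved that it targets the correct posterior if only a linear output layer moves and the frozen features of the batch are linearly independent. This paper removes the restriction to one linear layer. We consider a nonlinear encoder of any depth, with a smooth leaky activation and linearly independent inputs, and let every layer follow the diffusion. For batch size $n$ and latent dimension $k$, the outputs converge in total variation to the exact posterior, from any initialization, whenever all hidden widths are at least $n+k-1$. One more unit per layer gives a polynomial rate. The posterior may be multimodal, and the dynamics needs no correction term. The width condition is sharp: for two linear layers with orthonormal inputs, convergence fails at every smaller width. We also show that a linear skip connection makes ALD exact for an arbitrary smooth encoder.

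## 1 Introduction

Learning a latent variable model by maximum likelihood requires expectations under one posterior per observation. Amortized variational inference shares this work across observations through an encoder (Kingma and Welling, 2014), but it is only as accurate as its variational family. Markov chain Monte Carlo (MCMC) is asymptotically exact, but it ordinarily runs a separate chain for each observation.

The amortized Langevin dynamics of Taniguchi et al. (2022) combines the two. It applies Langevin dynamics to the parameters of a deterministic encoder and uses the outputs as samples. The method can be written down for any network, but its guarantee covers only encoders that are *linear* in the sampled parameters. Its authors list this structural constraint among the limitations of their work.

There is reason to expect a bias once hidden layers move. The diffusion favors latent values that are represented by a large volume of parameters, and for a nonlinear encoder this volume need not be uniform. Portilheiro et al. (2026) compute such entropic biases for several architectures. Moreover, the parameters typically have no stationary distribution, and the outputs alone are not a Markov process.

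This paper shows that the bias nevertheless disappears above an explicit finite width. Theorem 1 proves convergence to the exact posterior for deep nonlinear encoders whose hidden widths are at least $n+k-1$. Its one-layer case is the setting of the original theorem. Theorem 2 shows that this width cannot be lowered. Proposition 3 treats arbitrary smooth encoders with a skip connection.

## 2 Preliminaries

### 2.1 Problem Definition

Fix a model $p(x,z)$ with $z\in\mathbb R^k$ and a batch $x^{(1)},\dots,x^{(n)}$. Put $U_i(z)=-\log p(x^{(i)},z)$. For $Z=[z_1,\dots,z_n]\in\mathbb R^{k\times n}$, the target is the joint posterior
$$\pi(dZ)\propto e^{-U(Z)}\,dZ,\qquad U(Z)=\sum_{i=1}^nU_i(z_i).$$
The following growth condition is in force throughout.

**Assumption 1.** Each $U_i$ is $C^2$, and there are $c,C,\gamma>0$ such that
$$z\cdot\nabla U_i(z)\ge c|z|-C,\qquad |\nabla U_i(z)|\le C(1+|z|)^\gamma .$$

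It holds, for example, for a Gaussian prior and a $C^2$ log-likelihood that is Lipschitz in $z$. No convexity is required. Integration along rays gives $U(Z)\ge c|Z|/2-C'$, so after adding a constant we assume $U\ge0$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s_j(M)$ for the $j$-th largest singular value of $M$. The pseudoinverse of $M$ is $M^+$. For a signed measure, $\|\cdot\|_{\rm TV}$ is the total mass of its absolute value.

### 2.2 Amortized Langevin Dynamics

Let $f(x;\phi)\in\mathbb R^k$ be an encoder that is $C^2$ in $\phi\in\mathbb R^P$, and let $Z(\phi)$ have columns $f(x^{(i)};\phi)$. ALD is the diffusion
$$d\phi_t=-\nabla V(\phi_t)\,dt+\sqrt2\,dB_t,\qquad V(\phi)=U(Z(\phi)).\tag{1}$$
Its samples are $Z_t=Z(\phi_t)$. We call an initialization *regular* if $\phi_0$ has a bounded density with compact support. Uniform initialization is an example.

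Let $g$ be a fixed feature map into $\mathbb R^{d_0}$, possibly the identity, and let $G\in\mathbb R^{d_0\times n}$ have columns $g(x^{(i)})$. Theorem 1 of Taniguchi et al. (2022) states that if $f(x;\Phi)=\Phi g(x)$ and $\operatorname{rank}G=n$, then the stationary distribution of $Z_t$ is $\pi$. Their proof rotates $\Phi$ into two independent parts: a Brownian motion that does not affect $Z$, and a linear image of $Z$. This splitting is unavailable when the features move.

## 3 Method

### 3.1 ALD on All Layers

We use an $L$-layer encoder, written on the whole batch as
$$H_0=G,\qquad A_\ell=W_\ell H_{\ell-1}+b_\ell\mathbf 1^\top,\qquad H_\ell=\sigma(A_\ell),\qquad Z=A_L.\tag{2}$$
Here $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, $d_L=k$, and $\sigma$ acts entrywise. Any of the biases may be omitted. The vector $\phi$ consists of all weights and biases.

**Theorem 1.** *Run Eq. (1) with the encoder (2), and suppose that the following conditions hold.*

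1. *The activation is $C^2$, $\sigma''$ is bounded, and $\alpha\le\sigma'\le1/\alpha$ for some $\alpha\in(0,1]$.*
2. *$G$ has rank $n$.*
3. *$d_\ell\ge n+k-1$ for $1\le\ell\le L-1$.*

*Then, for every initial distribution,*
$$\lim_{t\to\infty}\|\operatorname{Law}(Z_t)-\pi\|_{\rm TV}=0 .$$
*If moreover $L\ge2$, all hidden widths are at least $n+k$, and the initialization is regular, then for a constant $C$ independent of $t$,*
$$\|\operatorname{Law}(Z_t)-\pi\|_{\rm TV}\le C(\log t)^C\,t^{-1/(4(L-1))}\qquad(t\ge3).\tag{3}$$

The proof, in Appendix A, has three steps. First, the density of $\phi_t$ relative to $e^{-V}d\phi$ varies little over distances much smaller than $\sqrt t$. Second, each weight matrix has directions that barely affect the batch, and the law of the weights spreads out along them. This keeps the Jacobians of the upper layers away from singular matrices. Third, some layer can then move $Z$ in any prescribed direction with almost no distortion of volume. An integration by parts in that layer identifies the law of $Z_t$.

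The next theorem shows that narrower encoders can fail even to reproduce the individual posteriors.

**Theorem 2.** *Run Eq. (1) on all parameters of either of the following encoders.*

*(a) $f(x;\Phi,\psi)=\Phi\tilde g(x;\psi)$, where $\tilde g$ takes values in $\mathbb R^d$, is $C^2$ in $\psi$, and $d<n$.*

*(b) $f(x;\Phi,W)=\Phi Wg(x)$, where $G^\top G=I_n$, $W$ has $d$ rows, and $d\le n+k-2$.*

*Then, for every initial distribution, there is an $i$ such that $f(x^{(i)};\phi_t)$ does not converge in law to $p(z\mid x^{(i)})$.*

The proof is in Appendix B. Together, the two theorems show that a two-layer linear encoder without biases and with orthonormal inputs is exact if and only if $d\ge n+k-1$. Hence condition 3 cannot be weakened to $n+k-2$. For $k=1$, part (a) shows that the threshold for a bias-free network of constant width is sharp for every depth $L\ge2$ and every admissible activation.

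### 3.2 Remarks

**Remark 1: The linear theorem is the case $L=1$.** Conditions 1 and 3 then play no role, and $Z_t$ is Markov. Convergence from every initialization makes $\pi$ its unique stationary distribution.

**Remark 2: No layer has to be frozen.** If the observations in the batch are linearly independent, one may take $g(x)=x$. The required width does not grow with depth, and the widths need not be ordered. For batch size $100$ and latent dimension $32$, as in the largest experiments of Taniguchi et al. (2022), width $131$ suffices.

**Remark 3: The outputs converge although the weights have no Gibbs distribution.** If $d_{L-1}>n$, adding to $W_L$ any matrix that annihilates $H_{L-1}$ leaves $V$ unchanged. Thus $e^{-V}d\phi$ has infinite mass, and it cannot be normalized and pushed forward.

**Remark 4: The activation need not be homogeneous or analytic.** Admissible choices include the smooth leaky ReLU $\alpha x+(1-\alpha)\log(1+e^x)$ and the function $x+\tanh x$. ReLU and saturating activations are not covered by Theorem 1.

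### 3.3 Encoders with a Skip Connection

The first step of the proof applies to any architecture. It yields a simple way to make a given smooth encoder exact.

**Proposition 3.** *Let $f(x;\Phi,\psi)=\Phi g(x)+\tilde f(x;\psi)$, where $\operatorname{rank}G=n$ and $\tilde f$ is $C^2$ in $\psi$. Run Eq. (1) on $(\Phi,\psi)$. Then $\|\operatorname{Law}(Z_t)-\pi\|_{\rm TV}\to0$ for every initial distribution. For a regular initialization, this distance is $O(t^{-1/2}\log t)$.*

The proof is at the end of Appendix A.

## 4 Related Works

**Amortized MCMC** usually trains an encoder to initialize chains that run in latent space (Hoffman, 2017; Li et al., 2017; Zahid et al., 2023). Taniguchi et al. (2022) run the chain on the encoder itself. Aliahmadi et al. (2026) also sample encoder parameters from a Gibbs ensemble, and they adopt whichever latent distribution this induces. We know of no earlier exactness theorem for ALD on the hidden layers of a nonlinear network.

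**Langevin dynamics without weight decay** is studied by Portilheiro et al. (2026), whose work is the closest to ours. For diagonal linear networks with a convex coercive loss, they prove that the parameter law tracks a Gibbs measure with vanishing weight decay. This gives convergence of the represented function without entropic bias, at rate $O((\log t)^{-1/2})$ for suitable initializations. For square two-layer linear networks and for ReLU networks, they find biased limits of the regularized Gibbs measures, including collapse to the zero function, and compare these with simulations. Theorem 1 determines the limit of the unregularized outputs for fully connected nonlinear networks and nonconvex potentials. It makes no claim about the full parameter law. Theorem 2(b) proves that a bias persists under the unregularized dynamics for square factorizations of size at least two. Larsson (2026) studies the related attraction of low-temperature Langevin dynamics to singular parts of the zero set of an analytic potential.

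**Convergence proofs for deep networks** often rest on a lower bound for a Jacobian. Nguyen and Mondelli (2020) obtain one for gradient descent on pyramidal networks with smooth leaky activations, by multiplying singular values across layers. We use a similar product, but control its factors through the noise. Tsipory et al. (2026) use noise to control the tangent kernel and bound the training loss under weight decay. Weight decay multiplies the equilibrium law of the outputs by a network prior (Naveh et al., 2020), so it changes the target.

## 5 Conclusion

ALD remains an asymptotically exact sampler when all layers of a deep encoder move, provided that the inputs are linearly independent, the activation is smooth and leaky, and the hidden widths are at least $n+k-1$. No smaller width works for this whole class.

Several limitations remain. Like the original theorem, the results concern the continuous-time dynamics with a fixed batch and decoder. The constants depend on the model, the dimensions and the initialization, and the exponent in Eq. (3) is not claimed to be optimal. We also leave open whether particular nonlinear activations permit smaller widths when $k\ge2$.

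## A Proof of Theorem 1

### A.1 Standard Facts and Conventions

Let $\mu=e^{-V}d\phi$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$. Since $V\ge0$, the measure $\mu$ is dominated by Lebesgue measure. We use three standard facts, valid for any nonnegative $V\in C^2$.

**(F1)** The diffusion (1) is $\mu$-symmetric, with Dirichlet form $\int\nabla u\cdot\nabla v\,d\mu$ on $H^1(\mu)$ (Fukushima et al., 2011). It does not explode, because $\mu$ has polynomial volume growth (Sturm, 1994). Its law at any positive time is absolutely continuous, by Girsanov's theorem and localization. If $\phi_0\sim u_0\mu$, then $\phi_t\sim u_t\mu$, where $u_t=e^{t\mathcal L}u_0$ and $\|u_t\|_\infty\le\|u_0\|_\infty$.

**(F2)** The Davies–Gaffney inequality (Davies, 1992; Sturm, 1995) states that, for bounded Borel sets $\Omega$,
$$\int_\Omega u_t\,d\mu\le\|u_0\|_{L^2(\mu)}\,\mu(\Omega)^{1/2}\exp\big(-\operatorname{dist}(\Omega,\operatorname{supp}u_0)^2/(4t)\big).$$

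**(F3)** For $1<p\le2$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^p(\mu)$ on the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$ (Stein, 1970, Chapter III). The sine of this angle is at least $p-1$. Cauchy's estimate therefore gives
$$\|\mathcal Lu_t\|_{L^p(\mu)}\le\frac{\|u_0\|_{L^p(\mu)}}{(p-1)t}.$$

It suffices to prove convergence for regular initializations. Indeed, the law of $\phi_1$ is always absolutely continuous, so it is a total variation limit of regular laws, and Markov kernels contract total variation.

From now on the initialization is regular, $t$ is large, and
$$R=\sqrt t .$$
Constants $C$ may depend on the model, the encoder and the initialization. They do not depend on $t$ or on the thresholds $S,T,\eta,\tau$ used below. The symbol $\Lambda$ denotes a quantity of the form $C(\log t)^C$, and $X\lesssim Y$ means $X\le\Lambda Y$. Let $\zeta$ be the cutoff that equals $0$ on $[0,1]$, equals $1$ on $[2,\infty)$, and is affine in between.

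### A.2 Lemmas for General Encoders

The first lemma adapts Stein's use of analyticity to bound gradients; see also Chen et al. (2015).

**Lemma 4.** *For any $C^2$ encoder, there are a centered ball $\mathcal B$ of radius $\lesssim R$ and a nonnegative $w\in W^{1,1}(\mathbb R^P)$ supported in $\mathcal B$ such that $\nu=w\mu$ satisfies*
$$\nu\le\operatorname{Law}(\phi_t),\qquad\nu(\mathbb R^P)\ge1-\frac Ct,\qquad\int|\nabla w|\,d\mu\le\frac{C\log t}{R},\qquad\int|\nabla U(Z)|\,d\nu\lesssim1 .$$

*Proof.* The function $u_0$ is bounded and compactly supported. Let $r=K\sqrt{t\log t}$. Apply (F2) to the shells $\{mr<|\phi|\le(m+1)r\}$, whose distance from $\operatorname{supp}u_0$ is at least $mr/2$. For a large enough constant $K$,
$$\Pr(|\phi_t|>r)\le C\sum_{m\ge1}((m+1)r)^{P/2}\,t^{-m^2K^2/16}\le C/t .$$
Set $\delta=t^{-P-1}$, $\mathcal B=\{|\phi|\le2r\}$ and
$$w=(u_t-\delta)_+\,\big(1-\zeta(|\phi|/r)\big).$$
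Then $w\le u_t$, and the lost mass is at most $C/t+\delta\mu(\mathcal B)\le C/t$.

Let $p=1+1/\log t$, with conjugate exponent $p'\ge\log t$. The function $v=\log\max(u_t/\delta,1)$ belongs to $H^1(\mu)$ and is at most $C\log t$. It vanishes outside $\{u_t>\delta\}$, a set of $\mu$-measure at most $1/\delta$. Hence $\|v\|_{L^{p'}(\mu)}\le C\delta^{-1/p'}\log t\le C\log t$. By (F3) and Hölder's inequality,
$$\int_{\{u_t>\delta\}}\frac{|\nabla u_t|^2}{u_t}\,d\mu=\int\nabla u_t\cdot\nabla v\,d\mu=-\int v\,\mathcal Lu_t\,d\mu\le\frac{C\log^2t}{t}.$$
Since $\int u_t\,d\mu=1$, Cauchy–Schwarz gives $\int|\nabla w|\,d\mu\le C\log t/R+1/r$.

Finally, Assumption 1 gives $|\nabla U(Z)|\le C(1+V)^\gamma$. The set $\{V\le2P\log t\}$ contributes $\lesssim1$ to the last integral in the statement. On its complement, $(1+V)^\gamma we^{-V}\le Ct^{-P}$, while $\mathcal B$ has Lebesgue measure at most $Ct^P$. $\square$

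For a finite measure $\lambda\ge0$ on $\mathbb R^{k\times n}$ with mass $|\lambda|$, define
$$\mathcal D(\lambda)=\sup\Big\{\Big|\int(\operatorname{div}\xi-\xi\cdot\nabla U)\,d\lambda\Big|:\ \xi\in C_c^1(\mathbb R^{k\times n};\mathbb R^{k\times n}),\ |\xi|\le1\Big\}.$$
The next lemma is a dual form of Cheeger's inequality for $\pi$. We include the proof, which uses the Lyapunov argument of Bakry et al. (2008).

**Lemma 5.** *If $0\le\lambda\le\operatorname{Law}(Z_t)$ and $\lambda$ has compact support, then*
$$\|\operatorname{Law}(Z_t)-\pi\|_{\rm TV}\le2(1-|\lambda|)+C\,\mathcal D(\lambda).$$

*Proof.* Let $e(Z)=Z/\sqrt{1+|Z|^2}$. By Assumption 1, there is a ball $\Omega$ such that $e\cdot\nabla U-\operatorname{div}e\ge c/2-C\mathbf 1_\Omega$. Take $\rho\in C_c^\infty$, and let $\bar\rho$ be its Lebesgue average on $\Omega$. Integration by parts gives
$$\int|\rho-\bar\rho|\,(e\cdot\nabla U-\operatorname{div}e)\,d\pi=\int e\cdot\nabla|\rho-\bar\rho|\,d\pi\le\int|\nabla\rho|\,d\pi .$$
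The density $\varpi$ of $\pi$ is bounded above and away from zero on $\Omega$. The $L^1$ Poincaré inequality on $\Omega$ thus gives $\int_\Omega|\rho-\bar\rho|\,d\pi\le C\int|\nabla\rho|\,d\pi$. Combining these bounds,
$$\int\Big|\rho-\int\rho\,d\pi\Big|\,d\pi\le2\int|\rho-\bar\rho|\,d\pi\le C\int|\nabla\rho|\,d\pi.\tag{4}$$

Now let $\rho$ be the measure $\lambda/\varpi$, and assume $\mathcal D(\lambda)<\infty$. Since $\operatorname{div}\xi-\xi\cdot\nabla U=\operatorname{div}(\varpi\xi)/\varpi$, the distributional gradient $D\rho$ is a compactly supported vector measure with $\int\varpi\,d|D\rho|\le\mathcal D(\lambda)$. The mollifications $\rho_\varepsilon$ satisfy $\limsup_{\varepsilon\to0}\int|\nabla\rho_\varepsilon|\,d\pi\le\mathcal D(\lambda)$, and $\rho_\varepsilon\pi\to\lambda$ weakly. By Eq. (4) and lower semicontinuity, $\|\lambda-|\lambda|\pi\|_{\rm TV}\le C\mathcal D(\lambda)$. The triangle inequality completes the proof. $\square$

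We also need a small-ball estimate. Its reduction to distances between rows is standard in random matrix theory (Rudelson and Vershynin, 2008).

**Lemma 6.** *For every nonnegative $q\in W^{1,1}(\mathbb R^{k\times k})$ and every $x>0$,*
$$\int_{\{s_k(M)\le x\}}q\,dM\le2k^{3/2}x\int|\nabla q|\,dM .$$

*Proof.* If $s_k(M)\le x$, then $|v^\top M|\le x$ for a unit vector $v$, and $|v_j|\ge k^{-1/2}$ for some $j$. Row $j$ then lies within $\sqrt k\,x$ of the span of the other rows. Fix those rows and a unit vector $e$ orthogonal to them. Row $j$ lies in the slab $\{y:|e\cdot y|\le\sqrt k\,x\}$. On almost every line parallel to $e$, the function $q$ is bounded by the integral of $|\partial_eq|$ along that line. Integrate over the slab and the other rows, and sum over $j$. $\square$

### A.3 Lemmas for Deep Encoders

Assume the conditions of Theorem 1. Let $F_\ell:\mathbb R^{d_\ell}\to\mathbb R^k$ map a preactivation of layer $\ell$ to the output:
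$$F_L(a)=a,\qquad F_{\ell-1}(a)=F_\ell(W_\ell\sigma(a)+b_\ell).$$
The map $F_\ell$ depends only on the layers above $\ell$. For $\phi\in\mathcal B$,
$$\sup_a\|DF_\ell(a)\|\lesssim R^{L-\ell},\qquad\sup_a\|D^2F_\ell(a)\|\lesssim R^{2(L-\ell)-1}.\tag{5}$$
This follows by downward induction from $D^2F_L=0$ and the chain rule, which gives, in supremum norms,
$$\|DF_{\ell-1}\|\lesssim R\|DF_\ell\|,\qquad\|D^2F_{\ell-1}\|\lesssim R^2\|D^2F_\ell\|+R\|DF_\ell\| .$$

Let $a_{\ell,i}$ be the $i$-th column of $A_\ell$, and define
$$J_{\ell,i}=R^{-(L-\ell)}DF_\ell(a_{\ell,i}),\qquad j_\ell=\min_is_k(J_{\ell,i}),\qquad h_\ell=R^{L-\ell+1}s_n(H_{\ell-1}).$$
Thus $j_\ell$ measures the nondegeneracy of the network above $W_\ell$, and $h_\ell$ measures that of the input to $W_\ell$. We have $j_L=1$ and $h_1=R^Ls_n(G)$. The quantity $h_\ell$ does not depend on $W_\ell$. The Jacobians satisfy
$$J_{\ell-1,i}=J_{\ell,i}\,(W_\ell/R)\operatorname{diag}\big(\sigma'(a_{\ell-1,i})\big).\tag{6}$$

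Fix the layers above $\ell$ at values taken in $\mathcal B$, and regard $A_\ell$ as the variable. Then
$$\operatorname{Lip}(J_{\ell,i}),\ \operatorname{Lip}(j_\ell)\lesssim R^{L-\ell-1},\qquad\operatorname{Lip}(h_m)\lesssim R^{L-\ell}\quad(m>\ell).\tag{7}$$
The first two bounds follow from Eq. (5). The last holds because $\operatorname{Lip}(H_{m-1})\lesssim R^{m-1-\ell}$.

For $2\le\ell\le L$, let $E_\ell\in\mathbb R^{d_{\ell-1}\times k}$ consist of orthonormal eigenvectors for the $k$ smallest eigenvalues of $H_{\ell-1}H_{\ell-1}^\top$, chosen as a Borel function of $H_{\ell-1}$. Put $e_\ell=R^{L-\ell+1}\|E_\ell^\top H_{\ell-1}\|$. The width condition enters through the identity
$$e_\ell=\begin{cases}0,&d_{\ell-1}\ge n+k,\\ h_\ell,&d_{\ell-1}=n+k-1.\end{cases}\tag{8}$$

**Lemma 7.** *Let $S\ge0$ and $0<\eta\le1$. There is a set $\mathcal N$ with $\nu(\mathcal N)\lesssim(1+S)\eta$ such that the following holds on $\mathcal B\setminus\mathcal N$ for every $\ell$. If $e_m\le S$ for all $m>\ell$, then*
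$$j_\ell\ge(\alpha\eta)^{L-1}-\Lambda S/R .$$

*Proof.* Fix $\ell\ge2$ and $i$, and write $E=E_\ell$. Decompose
$$W_\ell=W^\circ+XE^\top,\qquad W^\circ=W_\ell(I-EE^\top),\qquad X=W_\ell E .$$
Let $J^\circ$ be the value of $J_{\ell,i}$ when $W_\ell$ is replaced by $W^\circ$. As a Borel function of $J^\circ$, choose $O\in\mathbb R^{d_\ell\times k}$ with orthonormal columns such that $J^\circ=J^\circ OO^\top$. This is possible because $d_\ell\ge k$. Define the $k\times k$ matrix $M_{\ell,i}=O^\top X$.

We first bound the measure of the set where $M_{\ell,i}$ is nearly singular. Fix, in this order:

- all parameters other than $W_\ell$, which determine $E$ and $e_\ell$;
- the matrix $W^\circ$, which then determines $O$;
- the matrix $(I-OO^\top)X$.

What remains is an affine slice with orthonormal coordinates $M_{\ell,i}$. Each step is an orthogonal decomposition determined by the variables already fixed. Fubini's theorem therefore applies with no Jacobian factor, and $we^{-V}$ restricts to a $W^{1,1}$ function on almost every slice.

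A unit displacement in a slice changes $A_\ell$ by at most $\|E^\top H_{\ell-1}\|$. By Eq. (5), the gradient of $V$ along the slice has norm $\lesssim|\nabla U(Z)|\,e_\ell/R$ on $\mathcal B$. Apply Lemma 6 to $we^{-V}$ on each slice with $e_\ell\le S$, and then use Lemma 4:
$$\nu\big(e_\ell\le S,\ s_k(M_{\ell,i})\le\eta R\big)\lesssim\eta R\Big(\int|\nabla w|\,d\mu+\frac SR\int|\nabla U(Z)|\,d\nu\Big)\lesssim(1+S)\eta .$$
Let $\mathcal N$ be the union of these sets over $\ell$ and $i$.

Now take $\phi\in\mathcal B\setminus\mathcal N$ with $e_\ell\le S$. Replacing $W_\ell$ by $W^\circ$ changes $A_\ell$ by $|XE^\top H_{\ell-1}|\lesssim SR^{-(L-\ell)}$. Hence $\|J_{\ell,i}-J^\circ\|\lesssim S/R$ by Eq. (7). Using Eq. (6), $\|X\|\lesssim R$ and $J^\circ X=(J^\circ O)M_{\ell,i}$, we obtain
$$\begin{aligned}s_k(J_{\ell-1,i})&\ge\alpha\,s_k(J_{\ell,i}W_\ell E/R)\\&\ge\alpha\,s_k(J^\circ)\,s_k(M_{\ell,i})/R-\Lambda S/R\\&\ge\alpha\eta\,j_\ell-\Lambda S/R .\end{aligned}$$
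Take the minimum over $i$ and iterate downward from $j_L=1$, using $\alpha\eta\le1$. $\square$

The last lemma lifts a vector field from latent space to one layer through a right inverse of the Jacobian, as in the integration by parts of Malliavin calculus. We write $Z_\#$ for the pushforward under $\phi\mapsto Z(\phi)$.

**Lemma 8.** *Fix $\ell$ and $\tau,T>0$. Let $\chi\in[0,1]$ be a Borel function of $A_\ell$ and of the parameters other than $W_\ell$, Lipschitz in $A_\ell$. Suppose that $\chi=0$ unless $j_\ell\ge\tau$ and $h_\ell\ge T$. Then*
$$\mathcal D\big(Z_\#(\chi\nu)\big)\lesssim\frac1{\tau T}+\frac1R\int_{\{j_\ell\ge\tau\}}\frac{d\nu}{j_\ell^2}+\frac1{\tau R^{L-\ell}}\int|\nabla_{A_\ell}\chi|\,d\nu .$$

*Proof.* Take $\xi=[\xi_1,\dots,\xi_n]$ as in the definition of $\mathcal D$. Fix all parameters other than $W_\ell$, with $h_\ell\ge T$. Then $H=H_{\ell-1}$ is fixed and $H^+H=I_n$. On the open set $\{j_\ell>0\}$, put $K(a)=DF_\ell(a)^+$ and define
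$$\Xi(A_\ell)=\big[K(a_{\ell,1})\xi_1(Z),\dots,K(a_{\ell,n})\xi_n(Z)\big],\qquad Y(W_\ell)=\Xi(A_\ell)H^+ .$$
This is a $C^1$ vector field in the variable $W_\ell$. The derivative of $A_\ell$ along $Y$ is $\Xi$. Since $DF_\ell\,K=I_k$, the derivative of $Z$ along $Y$ is $\xi(Z)$. Consequently, almost everywhere,
$$Y\cdot\nabla V=\xi(Z)\cdot\nabla U(Z),\qquad Y\cdot\nabla\chi=\Xi\cdot\nabla_{A_\ell}\chi .$$
On $\{j_\ell\ge\tau\}$ we have
$$|\Xi|\le\frac1{\tau R^{L-\ell}},\qquad|Y|\le\frac R{\tau T}.\tag{9}$$

The derivative of $Y$ is the map $\Theta\mapsto D\Xi[\Theta H]H^+$. Cyclicity of the trace and $H^+H=I_n$ give $\operatorname{div}_{W_\ell}Y=\operatorname{div}_{A_\ell}\Xi$. In the latter divergence, the terms that differentiate $\xi$ sum to
$$\sum_i\operatorname{tr}\big(K(a_{\ell,i})\,\partial_{z_i}\xi_i\,DF_\ell(a_{\ell,i})\big)=\sum_i\operatorname{tr}\partial_{z_i}\xi_i=(\operatorname{div}\xi)(Z).$$
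The other terms differentiate $K$. For a matrix $J$ of full row rank,
$$d(J^+)=(I-J^+J)\,(dJ)^\top(JJ^\top)^{-1}-J^+(dJ)J^+ ,$$
so $\|DK\|\le2\|K\|^2\|D^2F_\ell\|$. By Eq. (5), on $\mathcal B$,
$$\operatorname{div}Y=(\operatorname{div}\xi)(Z)+\epsilon,\qquad|\epsilon|\lesssim\frac{R^{2(L-\ell)-1}}{(j_\ell R^{L-\ell})^2}=\frac1{Rj_\ell^2}.\tag{10}$$

The field $\chi Y$, extended by zero, is locally Lipschitz in $W_\ell$. Integrate the divergence of $we^{-V}\chi Y$ first over $W_\ell$ and then over the other parameters. Since $w$ is a compactly supported $W^{1,1}$ function, the result is zero. Thus
$$\int\chi\,(\operatorname{div}\xi-\xi\cdot\nabla U)(Z)\,d\nu=-\int\chi\,Y\cdot\nabla w\,d\mu-\int\chi\,\epsilon\,d\nu-\int\Xi\cdot\nabla_{A_\ell}\chi\,d\nu .$$
Lemma 4 and Eqs. (9) and (10) bound the three terms as claimed. $\square$

### A.4 Completion of the Proof

**The rate for widths at least $n+k$.** Let $L\ge2$ and $\beta=1/(L-1)$. By Eq. (8), every $e_m$ vanishes. For $x>0$, Lemma 7 with $S=0$ and $\eta=(2x)^\beta/\alpha$ gives
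$$\nu(j_1\le x)\lesssim x^\beta .\tag{11}$$
If this $\eta$ exceeds $1$, the bound is trivial.

Take $\tau=R^{-1/2}$, $\chi=\zeta(j_1/\tau)$ and $\lambda=Z_\#(\chi\nu)$. By Lemma 4 and Eq. (11), $1-|\lambda|\lesssim\tau^\beta$. Apply Lemma 8 with $\ell=1$ and $T=h_1=R^Ls_n(G)$. Its first term is $O(R^{1/2-L})$. Since $R\tau^2=1$, its second term is at most
$$\frac1R\sum_{m\ge0}(2^m\tau)^{-2}\,\nu(j_1\le2^{m+1}\tau)\lesssim\tau^\beta .$$
By Eq. (7), $|\nabla_{A_1}\chi|\lesssim\tau^{-1}R^{L-2}\mathbf 1\{j_1\le2\tau\}$. The third term is therefore $\lesssim\nu(j_1\le2\tau)/(R\tau^2)\lesssim\tau^\beta$. Lemma 5 now gives
$$\|\operatorname{Law}(Z_t)-\pi\|_{\rm TV}\lesssim\tau^\beta=t^{-1/(4(L-1))}$$
for large $t$. Enlarging $C$ yields Eq. (3) for all $t\ge3$.

**Convergence for widths at least $n+k-1$.** Here we integrate by parts in the highest layer for which $h_\ell$ is large. The threshold for being large is placed in a range that the $h_m$ rarely occupy.

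Fix an integer $N\ge1$ and set
$$S_q=R^{(4L)^{q-N}/2},\qquad q=0,\dots,N .$$
Then $S_{q+1}=S_q^{4L}$ and $S_N=R^{1/2}$. The $N$ intervals $(S_q,S_{q+1}]$ are disjoint, and there are $L$ variables $h_m$. Hence some $q<N$, which may depend on $t$, satisfies
$$\nu\big(h_m\in(S_q,S_{q+1}]\text{ for some }m\big)\le L/N .\tag{12}$$
Put
$$S=S_q,\qquad\eta=S^{-2},\qquad\tau=S^{-2L},\qquad T=S^{2L+1}.$$
Since $S\ge S_0$, a fixed positive power of $t$, we have $\Lambda/S\to0$. For large $t$, we also have $S\le T$ and $2T\le S^{4L}\le R^{1/2}$. Define
$$\chi_\ell=\zeta(j_\ell/\tau)\,\zeta(h_\ell/T)\prod_{m>\ell}\big(1-\zeta(h_m/T)\big),\qquad\lambda=\sum_{\ell=1}^LZ_\#(\chi_\ell\nu).$$
Dropping the first factor and telescoping shows that $\sum_\ell\chi_\ell\le1$. Thus $\lambda\le\operatorname{Law}(Z_t)$.

Consider $\phi\in\mathcal B$ outside both the event in Eq. (12) and the set $\mathcal N$ of Lemma 7. Let $\ell$ be the largest index with $h_\ell>S$. It exists because $h_1=R^Ls_n(G)>R^{1/2}$ for large $t$. Then $h_\ell>S^{4L}\ge2T$. For $m>\ell$, Eq. (8) gives $e_m\le h_m\le S\le T$. Lemma 7 therefore yields
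$$j_\ell/\tau\ge\alpha^{L-1}S^2-\Lambda S^{2L+1}/R\ge2$$
for large $t$. Hence $\chi_\ell(\phi)=1$, and so
$$1-|\lambda|\le C/t+L/N+\Lambda/S .$$

The factor $\zeta(h_\ell/T)$ does not depend on $A_\ell$. By Eq. (7),
$$|\nabla_{A_\ell}\chi_\ell|\lesssim R^{L-\ell-1}/\tau+R^{L-\ell}/T .$$
Lemma 8 and the subadditivity of $\mathcal D$ give
$$\mathcal D(\lambda)\lesssim\frac1{\tau T}+\frac1{R\tau^2}\le\frac1S+R^{-1/2}.$$
By Lemma 5, $\limsup_{t\to\infty}\|\operatorname{Law}(Z_t)-\pi\|_{\rm TV}\le2L/N$. Since $N$ is arbitrary, Theorem 1 follows. $\blacksquare$

**Proof of Proposition 3.** As in Appendix A.1, we may assume a regular initialization. For a test field $\xi$, consider $Y=\xi(Z)G^+$ as a vector field in the variable $\Phi$. Since $G^+G=I_n$, we have $Y\cdot\nabla V=\xi(Z)\cdot\nabla U(Z)$ and $\operatorname{div}_\Phi Y=(\operatorname{div}\xi)(Z)$. Integration by parts and Lemma 4 give
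$$\mathcal D(Z_\#\nu)\le\|G^+\|\int|\nabla w|\,d\mu\le Ct^{-1/2}\log t .$$
Apply Lemma 5 with $\lambda=Z_\#\nu$. $\blacksquare$

## B Proof of Theorem 2

Integration by parts gives $\int Z\cdot\nabla U\,d\pi=nk$. We show that a narrow encoder cannot sustain this value.

**Lemma 9.** *Suppose that there are a locally Lipschitz function $\Psi:\mathbb R^P\to[0,\infty)$ and a number $0\le\kappa<nk$ such that*
$$\nabla\Psi\cdot\nabla V=2Z\cdot\nabla U(Z)\ \text{ almost everywhere},\qquad\Delta\Psi\le2\kappa\ \text{ as distributions}.$$
*Then the conclusion of Theorem 2 holds.*

*Proof.* First let $\phi_0$ be deterministic. Let $\Psi_\varepsilon\ge0$ be a mollification of $\Psi$, and let $\tau_r$ be the exit time from the ball of radius $r$. Since $\Delta\Psi_\varepsilon\le2\kappa$, Itô's formula gives
$$\mathbb E\int_0^{t\wedge\tau_r}(\nabla\Psi_\varepsilon\cdot\nabla V)(\phi_s)\,ds\le\Psi_\varepsilon(\phi_0)+2\kappa t .$$
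The gradients $\nabla\Psi_\varepsilon$ are uniformly bounded on the ball and converge almost everywhere. As $\phi_s$ has a density for $s>0$, we may let $\varepsilon\to0$. As $Z\cdot\nabla U$ is bounded below, Fatou's lemma then allows $r\to\infty$. We obtain
$$\frac1t\int_0^t\mathbb E\big[Z_s\cdot\nabla U(Z_s)\big]\,ds\le\kappa+\frac{\Psi(\phi_0)}{2t}.$$
The function $v_K(Z)=\sum_i\min\{z_i\cdot\nabla U_i(z_i),K\}$ is bounded and continuous, and
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,v_K(Z_s)\,ds\le\kappa .$$
By the reverse Fatou lemma, this inequality extends to every initial distribution. If every column of $Z_t$ converged in law to its posterior, we would get $\int v_K\,d\pi\le\kappa$ for all $K$. Letting $K\to\infty$ would give $nk\le\kappa$, a contradiction. $\square$

It remains to construct $\Psi$ in the two cases.

**Part (a).** Take $\Psi=|\Phi|^2$. Since $Z$ is linear in $\Phi$, we have $\nabla\Psi\cdot\nabla V=2Z\cdot\nabla U(Z)$. Also $\Delta\Psi=2kd<2kn$, so Lemma 9 applies.

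**Part (b).** Since $G^\top G=I_n$, the entries of $H=WG$ are part of an orthonormal coordinate system for $W$. The output $Z=\Phi H$ does not depend on the remaining coordinates, and neither will $\Psi$.

Because $d\le n+k-2$, we can write $d=k'+n'$ with integers $0\le k'<k$ and $0\le n'<n$. Let $Q=\Phi^\top\Phi-HH^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. This is the matrix conserved by noiseless gradient flow (Arora et al., 2018). Define
$$\Psi=\min_\Pi\big(|\Phi(I-\Pi)|^2+|\Pi H|^2\big)=|\Phi|^2-\sum_{i\le k'}\lambda_i ,$$
where $\Pi$ ranges over the orthogonal projections of rank $k'$ in $\mathbb R^d$. Then $\Psi\ge0$. Moreover, $\Psi-|\Phi|^2-|H|^2$ is a minimum of concave functions and is therefore concave. It follows that $\Psi$ is locally Lipschitz and that $\Delta\Psi$ is a measure with nonpositive singular part.

The discriminant of $Q$ is a nonzero polynomial in $(\Phi,H)$, since $Q$ can be any diagonal matrix with $k'$ positive and $n'$ negative entries. Outside its zero set, which is closed and null, the eigenvalues are simple and $\Psi$ is smooth. It suffices to check the two conditions of Lemma 9 there.

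With $\Pi$ the minimizing projection, $\nabla\Psi=2(\Phi(I-\Pi),\Pi H)$. The derivative of $Z$ in this direction is $2\Phi(I-\Pi)H+2\Phi\Pi H=2Z$. This proves the first condition.

For the second, rotate $\mathbb R^d$ so that $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ at the given point. Along any coordinate line, second-order perturbation theory gives
$$\Big(\sum_{i\le k'}\lambda_i\Big)''=\operatorname{tr}(\Pi Q'')+2\sum_{i\le k'<j}\frac{(Q'_{ij})^2}{\lambda_i-\lambda_j}.$$
For the coordinate $\Phi_{rs}$, we have $Q'_{ij}=\delta_{is}\Phi_{rj}+\Phi_{ri}\delta_{js}$ and $Q''_{ij}=2\delta_{is}\delta_{js}$. For the coordinates of $H$, the same formulas hold with $H^\top$ in place of $\Phi$ and with opposite signs. Put $\Gamma=\Phi^\top\Phi+HH^\top$. Summing over all coordinates,
$$\Delta\sum_{i\le k'}\lambda_i=2k'(k-n)+2\sum_{i\le k'<j}\frac{\Gamma_{ii}+\Gamma_{jj}}{\lambda_i-\lambda_j}\ \ge\ 2k'(k-n)+2k'n' .$$
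The inequality holds because $\Gamma\pm Q$ are positive semidefinite, so that $\Gamma_{ii}\ge\lambda_i$ and $\Gamma_{jj}\ge-\lambda_j$. Hence $\Delta\Psi\le2\kappa$ with
$$\kappa=kd-k'(k-n)-k'n'=nk-(k-k')(n-n')\in[0,nk),$$
and Lemma 9 applies. $\blacksquare$

The minimum of this expression for $\kappa$ is twice the learning coefficient of reduced rank regression at true rank zero, computed by Aoyagi and Watanabe (2005). The proof above does not use their result.
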